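# Agnostic Feature-based Dynamic Pricing with Bounded Memory: Linear Policies Need the Whole Sales Record

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear policy (LP) problem of feature-based dynamic pricing, a seller observes a feature vector, posts a price, learns only whether it was accepted, and competes with the best linear pricing rule. Xu and Wang (2022) attain the optimal regret $\tilde\Theta(d^{1/3}T^{2/3})$ with an algorithm that must keep either exponentially many weights or a record of all past sessions. We prove that no compact summary can replace this record. With $S\ge d^5$ bits of memory and $\log^2T\lesssim d\le T^{1/4}$, the minimax regret at the feature scale of their lower bound is
$$\tilde\Theta\big(d^{1/3}T^{2/3}+d^{2/3}T/S^{1/3}\big).$$
Thus it is optimal to store raw sessions until the memory is full and then erase everything. Already in dimension $4$, regret $\tilde O(T^{2/3})$ requires $\tilde\Omega(T)$ bits. With polylogarithmic memory and i.i.d. data, the minimax regret in every fixed dimension is $\tilde\Theta(T^{(d+1)/(d+2)})$, the rate of an unstructured $d$-dimensional Lipschitz bandit. The lower bounds are unconditional. They hold even when the features are i.i.d., the demand is Lipschitz, and the globally optimal price is linear.

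## 1 INTRODUCTION

A seller of many differentiated products rarely sees the same item twice, so experience has to be transferred through features. The basic model is the following game.

> **Contextual pricing.** In each round $t=1,\dots,T$:
> 1. The seller sees $x_t\in\mathbb R^d$. The customer has a hidden valuation $y_t$.
> 2. The seller posts a price $v_t\ge0$.
> 3. The seller sees $\mathbb 1_t=\mathbb 1(v_t\le y_t)$ and earns $v_t\mathbb 1_t$.

Xu and Wang (2022) compared two agnostic versions of this game. In the **linear valuation (LV)** problem, $y_t$ is a linear function of $x_t$ plus unknown i.i.d. noise. In the **linear policy (LP)** problem, valuations are unrestricted and the benchmark is the best rule $x\mapsto x^\top\beta$. Their algorithm for LP, Linear-EXP4, has optimal regret, so what remains to be improved is its cost. It keeps about $T^{d/3}$ weights, or else recomputes them from the entire history.

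For LV, this kind of cost has since been removed. With well-conditioned i.i.d. features, regret $\tilde O(T^{2/3})$ is attainable with memory $\tilde O(T^{1/3}+d^2)$ (Xu and Wang, 2026). We show that LP admits no such improvement, even with unlimited running time.

**Table 1.** Regret in LP, up to logarithmic factors. The last three rows are new. Corollary 6 gives the exact conditions.

| Memory | Dimension | Upper bound | Lower bound |
|---|---|---|---|
| Unlimited (Xu and Wang, 2022) | $d\le T^{1/4}$ | $d^{1/3}T^{2/3}$ | the same |
| $S$ bits | $d\gtrsim\log^2T$ | $d^{1/3}T^{2/3}+d^{2/3}T/S^{1/3}$ | the same |
| $S\le T$ bits | fixed $d\ge4$ | $T^{2/3}(T/S)^{1/3}$ | $T^{2/3}(T/S)^{1/9}$ |
| Polylogarithmic, i.i.d. data | any fixed $d$ | $T^{(d+1)/(d+2)}$ | the same |

**Summary of Results.**

1. In high dimension we determine the trade-off among regret, memory and dimension (Theorems 1 and 3). Optimal regret needs $\tilde\Omega(dT)$ bits, the size of the full sales record.
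2. For every fixed $d\ge4$, optimal regret is attainable if and only if the memory is $\tilde\Omega(T)$ (Theorems 1 and 4(b)).
3. With polylogarithmic memory and i.i.d. data, it is optimal to treat the discretized policies as unrelated arms (Theorems 2 and 4(a)). For $d=2$, the exponent rises from $2/3$ to $3/4$.

**Technical Novelty.** The hard instances hide a narrow revenue peak along the graph of a linear function. We build this peak from high frequencies only.

In high dimension, we split the features into a sparse part and a dense part. The sparse part makes the peak locations in any $\tilde\Theta(d)$ sessions independent modulo the period of the peak. The dense part makes each session cost $\Omega(d)$ bits to remember. Each part contributes a factor $d$ to the memory bound.

In fixed dimension, we split the seller's progress according to the time between an observation and its use. Over short lags there is too little information, and over long lags the information must pass through the memory. Both arguments allow arbitrary adaptive prices.

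## 2 RELATED WORKS

**Dynamic Pricing.** Perturbing a flat revenue curve to prove a $T^{2/3}$ lower bound goes back to Kleinberg and Leighton (2003). Xu and Wang (2022) introduced LP, and our algorithms use their downward rounding. Their $T^{3/4}$ bound for LV was improved to $T^{2/3}$ by Tullii et al. (2024) for Lipschitz noise, and by Xu and Wang (2026) for general bounded noise with stochastic features. Huh and Kandasamy (2025) prove computational hardness of no-regret learning with affine pricing policies. Their result concerns time and rests on a complexity assumption. We know of no earlier memory lower bound for LP.

**Bandits and Experts with Little Memory.** Logarithmic memory suffices for near-optimal regret in stochastic multi-armed bandits (Liau et al., 2018) and in Lipschitz bandits (see Lyu and Huang, 2026). Our second algorithm follows the scanning idea of Liau et al. For $N$ unstructured experts and an oblivious adversary, the trade-off is $\tilde\Theta(\sqrt{NT/S})$ (Srinivas et al., 2022; Peng and Rubinstein, 2023). That lower bound uses independent expert losses, whereas the revenues of all linear policies are determined by one pair $(x_t,y_t)$.

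**Memory–Sample Trade-offs.** Shamir (2014) and Dagan and Shamir (2018) bound the memory needed to find one weak signal among many candidates. Raz (2016) proved that learning $n$-bit parities needs $\Omega(n^2)$ bits or exponentially many samples. For labels with advantage $\epsilon$, Garg et al. (2021) proved $\Omega(n^2/\epsilon)$ and conjectured $\Omega(n^2/\epsilon^2)$. The optimal bound was recently announced in arXiv:2612.49123; see also arXiv:2612.50783.

These are the closest results in spirit. We do not use them, and we claim nothing new about parity. In pricing, the hidden equation must be realized by a bounded nonnegative linear rule and a monotone demand curve, and the seller chooses where to query it. The resulting memory bound for accuracy $\epsilon$ is $d^2/\epsilon^3$.

**Tools We Borrow.** Identity (5) is the decomposition that Forbes and Kelley (2018) used for branching programs. Lemma 9 is in the spirit of the large-spectrum lemma of Chang (2002). Stopping when the memory state becomes informative follows Raz (2016). Lemma 10(ii) is a discrete form of the classical $L^2$ smoothing estimate for the Radon transform.

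## 3 PRELIMINARIES

**Symbols and Notations.** Write $[n]=\{1,\dots,n\}$ and $e(u)=\exp(2\pi\mathrm iu)$. Let $|u|_q$ be the distance from $u$ to $q\mathbb Z$, and let $\lfloor\cdot\rfloor_\gamma$ round each coordinate down to a multiple of $\gamma$. The demand is $F(v|x)=\mathbb P(y\ge v\mid x)$, and the expected revenue is $h(v,x)=vF(v|x)$. Valuations are independent given the features. The features are either fixed in advance or i.i.d.

**Memory and Regret Definitions.** An *$S$-bit algorithm* has a state $M_t\in\{0,1\}^S$, with $M_0$ fixed, and acts by
$$v_t=P_t(M_{t-1},x_t),\qquad M_t=Q_t(M_{t-1},x_t,\mathbb 1_t).$$
The measurable maps $P_t,Q_t$ are arbitrary and may depend on a random seed independent of the data. Thus the clock, the randomness and all computation within a round are free.

With $\mathcal B=\{\beta\in\mathbb R^d_+:\|\beta\|_2\le1\}$, the regret is
$$Reg=\sup_{\beta\in\mathcal B}\sum_{t=1}^T\big[h(x_t^\top\beta,x_t)-h(v_t,x_t)\big].$$
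Let $R(T,d,S)$ be the minimax expected regret of $S$-bit algorithms. Let $R^{\rm iid}(T,d,S)\le R(T,d,S)$ be its value on i.i.d. instances. We put
$$K=\min\{T,\ S/d\},$$
which, up to a logarithm, is the number of sessions that fit in memory.

**Summary of Assumptions.** We assume $x_t\in\mathbb R_+^d$, $\|x_t\|_2\le B$ for a known $B\ge1$, and $y_t\le1$. Negative valuations are allowed, as in Xu and Wang (2022).

Two values of $B$ matter. At $B=1$ this is their model, since benchmark prices never exceed $1$. The value $B=\sqrt d$ is the scale of their $\tilde\Omega(d^{1/3}T^{2/3})$ construction, which has one-hot features and an optimal parameter with all coordinates of constant size.

## 4 ALGORITHM

Fix $\gamma\in(0,1]$ and let $\tilde x=\lfloor x\rfloor_{\gamma/\sqrt d}$. Let $\Pi_\gamma$ consist of the policies
$$\pi_\beta(x)=\big\lfloor\min\{1,\tilde x^\top\tilde\beta\}\big\rfloor_\gamma,\qquad\tilde\beta=\lfloor\beta\rfloor_{\gamma/(B\sqrt d)},\quad\beta\in\mathcal B.$$
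There are at most $N=(1+B\sqrt d/\gamma)^d$ policies, and at most $N$ values of $\tilde x$. If $x^\top\beta\le1$, then $x^\top\beta-3\gamma\le\pi_\beta(x)\le x^\top\beta$. Hence, for every $y\le1$,
$$\pi_\beta(x)\,\mathbb 1(\pi_\beta(x)\le y)\ \ge\ x^\top\beta\,\mathbb 1(x^\top\beta\le y)-3\gamma.\tag{1}$$

### 4.1 Restart-EXP4 for a General Memory Budget

> **Algorithm 1.** Split time into epochs of length $K_0$ and run a fresh copy of EXP4 on $\Pi_\gamma$ in each. Store only the triples $(\tilde x_s,v_s,\mathbb 1_s)$ of the current epoch. Recompute the weights from them in every round.

### 4.2 Linear-Scan for Logarithmic Memory

> **Algorithm 2.** Let $\rho(n)=\sqrt{2\ln T/n}$ and $b=0$. In pass $i=0,1,2,\dots$, give each policy in $\Pi_\gamma$ one run:
> 1. Play the policy repeatedly, keeping the length $n$ and the mean reward $\hat\mu$ of this run.
> 2. End the run when $n=2^i$ or $\hat\mu+\rho(n)<b$.
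> 3. Set $b\leftarrow\max\{b,\hat\mu-\rho(n)\}$.

## 5 REGRET ANALYSIS

### 5.1 Upper Bounds

The upper bounds are routine. They serve to show that the lower bounds are sharp.

**Theorem 1 (Regret of Restart-EXP4).** For all $S\ge1$,
$$R(T,d,S)=O\big(T(d/K)^{1/3}\log(2BdT)\big).$$

*Proof.* Let $\ell=\log(2BdT)$ and $\gamma=\min\{1,(d/K_0)^{1/3}\}$. One triple takes at most $Cd\ell$ bits, so we may take $K_0=\min\{T,\lfloor S/(Cd\ell)\rfloor\}$. If this is zero, the claim follows from $Reg\le T$.

With $A$ actions, $N$ policies and rewards in $[0,1]$, EXP4 has expected regret $O(\sqrt{K_0A\log N})$ on any fixed sequence of at most $K_0$ rounds (Auer et al., 2002). Here $A\le2/\gamma$. By (1), each epoch costs $O(K_0\gamma+\sqrt{K_0d\ell/\gamma})$, and it never costs more than $K_0$. There are at most $2T/K_0$ epochs, and $K_0=\Omega(K/\ell)$. ∎

**Theorem 2 (Regret of Linear-Scan).** Fix $d$ and $B$, and let $\gamma=T^{-1/(d+2)}$. Algorithm 2 uses $O(\log T)$ bits and has expected regret $O(T^{(d+1)/(d+2)}\log T)$ on i.i.d. instances.

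*Proof.* Rewards are multiples of $\gamma$, and $b$ can be stored as the reward sum and length that produced it. So the state consists of $O(1)$ integers of size $\mathrm{poly}(T)$.

By Hoeffding's inequality, with probability at least $1-2T^{-2}$ every running mean is within $\rho(n)$ of its policy's true mean. On this event $b$ never exceeds the best mean $\mu^*$, so the best policy is never stopped early. There are therefore at most $2+\log_2T$ passes, and $b\ge\mu^*-2\rho(2^{i-1})$ throughout pass $i\ge1$.

A run of length $n\ge2$ in pass $i$ survived the test at length $n-1$. Its policy thus has gap at most $2\rho(n-1)+2\rho(2^{i-1})\le4\rho(n/2)$. Every run costs $O(\sqrt{n\log T})$, and Cauchy–Schwarz bounds the total by $O(\sqrt{NT}\log T)$.

Finally, by (1) and Hoeffding's bound on a maximum of $N$ sums, the expected benchmark is at most $T\mu^*+3\gamma T+\sqrt{T\ln N}$. Substitute $N=O(\gamma^{-d})$. ∎

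### 5.2 Lower Bounds

**Theorem 3 (High dimension).** Let $w=\lceil\log_2(12T)\rceil$ and $A=\min\{1,B/\sqrt d\}$. If $d\ge1100w^2$ and $K\ge d^4$, then for an absolute constant $c>0$,
$$R^{\rm iid}(T,d,S)\ \ge\ c\,T\Big(\frac{A\,d}{K\,w^2}\Big)^{1/3}.$$

The condition $K\ge d^4$ is the standing assumption $T\ge d^4$ of Xu and Wang (2022), with $K$ in place of $T$.

**Theorem 4 (Fixed dimension).** Fix $d$. There is $c>0$ such that the following hold for all large $T$, all $B\ge1$, and $\log_2T\le S\le T$.

(a) For every $d\ge1$,
$$R^{\rm iid}(T,d,S)\ge\frac{c\,T}{\max\{(ST\log^2T)^{1/(d+2)},\ S\log T\}}.$$

(b) For every $d\ge4$,
$$R^{\rm iid}(T,d,S)\ge\frac{c\,T^{2/3}}{\log T}\Big(\frac TS\Big)^{1/9}.$$

Both theorems use the same demand curves, which we construct here. The proofs are completed in Appendices A and B.

Start from the baseline demand
$$F_0(v)=\begin{cases}1/2-v,&0\le v\le1/4,\\ 1/(16v),&1/4\le v\le1/2,\\ (1-v)/4,&1/2\le v\le1,\\ 0,&v\ge1.\end{cases}$$
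Its revenue is at most $1/16$, with equality on $[1/4,1/2]$. For a positive multiple $q$ of $4$, define
$$\Lambda=\{\ell\in\mathbb Z:q/4\le|\ell|<q/2\},\qquad\psi(u)=\frac2q\sum_{\ell\in\Lambda}e(\ell u/q).$$
The set $\Lambda$ is symmetric and has $q/2$ elements. So $\psi$ is real, $|\psi|\le\psi(0)=1$, and $|\psi'|\le\pi$.

Take a feature distribution and finitely many parameters $\{\beta_j\}_{j\in\mathcal J}\subset\mathcal B$ such that $x^\top\beta_j\in[1/4,1/2]$ always. For $\eta\in(0,1]$ and $\epsilon=\eta/4$, instance $j$ has demand
$$F_j(v|x)=F_0(v)\Big(1+\epsilon\,\psi\Big(\frac{v-x^\top\beta_j}{\eta}\Big)\Big),\qquad v\ge0.\tag{2}$$
The remaining valuation mass is uniform on $[-1,0)$.

Write $\mathbb P_j$ for the law of the game on instance $j$, and $\mathbb P_0$ for its law under demand $F_0$. Put $\psi_t(j)=\psi((v_t-x_t^\top\beta_j)/\eta)$. Averages $\operatorname{avg}_j$, inner products and $L^p$ norms of functions on $\mathcal J$ refer to the uniform probability measure.

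**Lemma 5.** Each $F_j(\cdot|x)$ is a $2$-Lipschitz demand curve whose revenue is maximized at $x^\top\beta_j$. Suppose that every deterministic $S$-bit algorithm satisfies
$$\operatorname{avg}_j\mathbb E_j[\psi_t(j)]\le1/2\quad\text{for all }t\in[T].\tag{3}$$
Then $R^{\rm iid}(T,d,S)\ge\eta T/128$.

*Proof.* On $(0,1)$ we have $-1\le F_0'\le-2F_0$ and $F_0\le1/2$. Hence $0\le F_j\le1$, $|F_j'|\le2$, and
$$F_j'\le F_0\cdot\big(-2(1-\epsilon)+\pi/4\big)\le0.$$
The price $x_t^\top\beta_j$ earns $(1+\epsilon)/16$, while $v_t$ earns at most $(1+\epsilon\psi_t(j))/16$. So (3) gives average regret at least $\epsilon T/32$ for every value of the random seed. ∎

We also need the likelihood ratio. Let $\mathcal F_t$ be generated by the features and outcomes of the first $t$ rounds. On $\mathcal F_t$, the density of $\mathbb P_j$ with respect to $\mathbb P_0$ is
$$Z_t(j)=\prod_{s\le t}(1+\phi_s(j)),\qquad\phi_s=\xi_s\psi_s,\qquad\xi_s=\epsilon\,\frac{\mathbb 1_s-F_0(v_s)}{1-F_0(v_s)}.\tag{4}$$
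Here $|\xi_s|\le\epsilon$ and $\mathbb E_0[\xi_s\mid\mathcal F_{s-1},x_s]=0$.

To see where Theorem 3 comes from, consider $q\approx1/\epsilon$. A session then carries about $\epsilon^3$ bits of information on $j$, so about $d/\epsilon^3$ sessions are needed. The proof shows, in effect, that they must all be in memory at the same time, at $d$ bits each.

Combining the four theorems gives the following.

**Corollary 6.**

1. If $d\ge1100w^2$, $T\ge d^4$, $S\ge d^5$ and $B=\sqrt d$, then both $R$ and $R^{\rm iid}$ are $\tilde\Theta(d^{1/3}T^{2/3}+d^{2/3}T/S^{1/3})$.
2. If $B=1$ and $1100w^2\le d\le\mathrm{polylog}\,T$, then both are $\tilde\Theta(T^{2/3}+T/S^{1/3})$ for every $S\ge1$.
3. If $B=1$ and $d\ge4$ is fixed, then regret $\tilde O(T^{2/3})$ is attainable if and only if $S=\tilde\Omega(T)$.
4. If $B=1$, $d$ is fixed and $C_d\log T\le S\le\mathrm{polylog}\,T$, then $R^{\rm iid}=\tilde\Theta(T^{(d+1)/(d+2)})$.

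In items 2 and 3, values of $S$ below the ranges of the theorems are covered because minimax regret is non-increasing in $S$.

## 6 DISCUSSION

**Linear Policies versus Linear Valuation.** The features in Theorem 4(b) with $d=4$ are i.i.d. and well conditioned. For such features, LP and LV have the same optimal regret exponent. Memory separates them: LP needs $\tilde\Omega(T)$ bits, whereas the LV algorithm of Xu and Wang (2026) stores $\tilde O(T^{1/3})$ numbers.

**Pricing versus Bandits.** EXP4 beats the Lipschitz-bandit rate because one session is informative about every policy that would have posted the same price. Corollary 6(4) shows that a seller with polylogarithmic memory cannot exploit this in the worst case. This covers all gradient and Newton-type methods that keep $\mathrm{poly}(d,\log T)$ numbers to logarithmic precision.

**Remaining Gaps.** At $B=1$, Theorems 1 and 3 differ by $d^{1/6}$ and logarithmic factors. In fixed dimension we have not determined the trade-off between its two endpoints, nor the memory needed for optimal regret when $d\in\{2,3\}$. Theorem 2 requires i.i.d. data. Finally, our revenue curves are not unimodal, unlike those of Xu and Wang (2022).

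## 7 CONCLUSION

The regret of Linear-EXP4 cannot be attained from a small summary of the data. From dimension four on, it requires memory linear in the horizon, up to logarithms. In high dimension the best response to a memory limit is to restart when the memory is full. With very little memory and i.i.d. data, the best response is to try the policies one at a time.

# Appendix

## A Proof of the High-Dimensional Lower Bound: Theorem 3

### A.1 The instances

Set
$$r=\Big\lfloor\frac d{1100w}\Big\rfloor,\qquad n=1024rw,\qquad\theta=2^{-rw},\qquad\eta=10^{-3}\Big(\frac{Ad}{Kw^2}\Big)^{1/3}.$$
The hypotheses give
$$r\ge w,\qquad d/2200\le rw\le d/1100,\qquad T^r\theta\le12^{-r},\qquad\eta\le10^{-3}/d.$$
Let $q$ be the largest multiple of $4$ with $\eta q\le A/(8w)$. Since $A\ge d^{-1/2}$, we have $A/(8w\eta)\ge4$, and so $q\ge A/(16w\eta)$.

A feature is built from two independent parts.

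- The sparse part $a\in\{0,1\}^{32rw}$ has $w$ blocks of length $32r$. Each block contains a single $1$, placed uniformly and independently.
- The dense part $z$ is uniform on $\{0,1\}^n$.

The index $j=(U,W)$ ranges over $\mathcal J=\{0,\dots,q-1\}^{32rw}\times\{0,1\}^n$. Padding with zeros to dimension $d$, put
$$x=\Big(\frac12,\ 2\eta q\sqrt d\,a,\ 2\eta\sqrt d\,z\Big),\qquad\beta_j=\Big(\frac12,\ \frac U{2q\sqrt d},\ \frac W{2\sqrt d}\Big).$$
Then $\|\beta_j\|_2^2\le1/2$ and $\|x\|_2^2\le\frac14+\frac{A^2d}{16w}+4\eta^2d^2\le B^2$. Also
$$x^\top\beta_j=\tfrac14+\eta\,(a\cdot U+z\cdot W)\in[\tfrac14,\tfrac12],$$
because $\eta qw\le1/8$ and $\eta n\le10^{-3}$. By Lemma 5, it remains to prove (3).

### A.2 The sparse part gives orthogonality

For $\alpha\in\mathbb Z_q^{32rw}$ and $\omega\in\mathbb Z_q^n$, let
$$\chi_{\alpha,\omega}(j)=e\big((\alpha\cdot U+\omega\cdot W)/q\big).$$
A *pattern* is a vector $p\in(\Lambda\cup\{0\})^T$, and $|p|$ denotes the size of its support. Write $\chi_p=\chi_{\alpha,\omega}$ with $\alpha=\sum_sp_sa_s$ and $\omega=\sum_sp_sz_s$.

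**Lemma 7.** With probability at least $0.99$ over $a_1,\dots,a_T$, the functions $\{\chi_p:|p|\le r\}$ are orthonormal for every choice of $z_1,\dots,z_T$.

*Proof.* We first show that, with this probability, every set of $i$ rounds with $1\le i\le2r$ has a coordinate used by exactly one of its vectors $a_s$. This is clear for $i=1$.

For $i\ge2$, reveal the $iw$ chosen coordinates one at a time. Each repeats an earlier choice with conditional probability at most $1/16$. If no coordinate is used exactly once, at least $iw/2$ choices are repeats. This has probability at most $2^{iw}16^{-iw/2}\le(12T)^{-i}$. A union bound over sets gives $\sum_{i\ge2}12^{-i}<0.01$.

Now let $p\ne p'$ have $|p|,|p'|\le r$. The support of $p-p'$ has between $1$ and $2r$ elements, and its nonzero entries are nonzero modulo $q$. A coordinate used exactly once shows that $\sum_s(p_s-p'_s)a_s\not\equiv0\pmod q$. Averaging over $U$ gives $\langle\chi_p,\chi_{p'}\rangle=0$. ∎

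Until the last line of this appendix, we condition on a sequence $a_1,\dots,a_T$ with this property. The $z_t$ remain independent and uniform.

### A.3 The dense part makes sessions expensive

For $f:\mathcal J\to[-1,1]$, define
$$\Sigma(f)=\{\omega\in\mathbb Z_q^n:\ |\langle f,\chi_{\alpha,\omega}\rangle|\ge\theta\text{ for some }\alpha\}.$$

**Lemma 8.** For every such $f$, every $\ell\in\Lambda$ and every $\omega_0\in\mathbb Z_q^n$,
$$\mathbb P_z\big(\ell z+\omega_0\in\Sigma(f)-\Sigma(f)\big)\le\theta^{100}.$$

*Proof.* Give $\mathbb Z_q^n$ the translation-invariant metric defined by $\operatorname{dist}(\omega,\omega')^2=q^{-2}\sum_i|\omega_i-\omega'_i|_q^2$. Averaging over $W$ and using $\cos u\le\exp(-u^2/2)$ on $[0,\pi/2]$, we get
$$|\langle\chi_{\alpha,\omega},\chi_{\alpha',\omega'}\rangle|\le\prod_i\big|\cos(\pi(\omega_i-\omega_i')/q)\big|\le\exp\big(-4\operatorname{dist}(\omega,\omega')^2\big).$$

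Take a maximal subset $\omega^1,\dots,\omega^H$ of $\Sigma(f)$ with pairwise distances greater than $\sqrt{rw}$, and choose a witness $\alpha^i$ for each. The Gram matrix of the corresponding functions has unit diagonal. Its other entries have modulus at most $\exp(-4rw)\le\theta^2/2$. Since $\|f\|_2\le1$,
$$H\theta^2\le\sum_i|\langle f,\chi_{\alpha^i,\omega^i}\rangle|^2\le1+H\theta^2/2.$$
Thus $H\le2\theta^{-2}$. By maximality, $\Sigma(f)-\Sigma(f)-\omega_0$ is covered by $4\theta^{-4}$ balls of radius $2\sqrt{rw}$.

Fix one ball. Since $|\ell|_q\ge q/4$, at least one of the two possible values of $\ell z_i$ is at distance at least $q/8$ from the $i$-th coordinate of the center. Each coordinate where this happens adds at least $1/64$ to the squared distance. So $\ell z$ lies in the ball only if there are at most $256rw=n/4$ such coordinates. By Hoeffding's inequality, this has probability at most $\exp(-n/8)$. Finally, $4\theta^{-4}\exp(-128rw)\le\theta^{100}$. ∎

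The next lemma is the only place where the size of the memory enters.

**Lemma 9.** For any fixed functions $f_m:\mathcal J\to[-1,1]$ indexed by $m\in\{0,1\}^S$,
$$\mathbb E_z\max_m\ \Big(\frac{2\epsilon}q\Big)^r\sum_{|p|=r}|\langle f_m,\chi_p\rangle|\ \le\ \frac1{6T}.$$

*Proof.* Call a pattern with $|p|=r$ *large for $m$* if $|\langle f_m,\chi_p\rangle|\ge\theta$. There are at most $T^r(q/2)^r$ patterns with $|p|=r$, so those that are not large contribute at most $T^r\theta\le12^{-r}$.

Let $N_m$ be the number of large patterns. By Cauchy–Schwarz, Bessel's inequality and Lemma 7, they contribute at most $(2\epsilon/q)^r\sqrt{N_m}$.

To count them, draw $\lambda$ uniformly from $\Lambda^T$. Let $\mathcal T_m(\lambda)$ be the family of $r$-element sets $\tau\subseteq[T]$ such that the restriction of $\lambda$ to $\tau$ is large for $m$. Then $N_m=(q/2)^r\,\mathbb E_\lambda|\mathcal T_m(\lambda)|$. By Jensen's inequality, the left side of the lemma is at most
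$$12^{-r}+\Big(\frac{2\epsilon^2}q\Big)^{r/2}\Big(\mathbb E_\lambda\mathbb E_z\max_m|\mathcal T_m(\lambda)|\Big)^{1/2}.$$

Fix $\lambda$ and write $\omega_\tau=\sum_{s\in\tau}\lambda_sz_s$. Call round $s$ *marked for $m$* if there are $\tau_1,\tau_2\subseteq[s-1]$, each of size at most $r$, such that
$$\lambda_sz_s+\omega_{\tau_1}-\omega_{\tau_2}\in\Sigma(f_m)-\Sigma(f_m).$$

*A member of $\mathcal T_m(\lambda)$ is determined by its marked rounds.* Let $\tau\ne\tau'$ be members, so that $\omega_\tau,\omega_{\tau'}\in\Sigma(f_m)$. Let $s$ be the largest element of their symmetric difference, say $s\in\tau$. Later rounds cancel, and
$$\omega_\tau-\omega_{\tau'}=\lambda_sz_s+\omega_{\tau\cap[s-1]}-\omega_{\tau'\cap[s-1]}.$$
So $s$ is marked, and $\tau,\tau'$ differ on a marked round. Hence, if at most $k$ rounds are marked and $k\ge r$,
$$|\mathcal T_m(\lambda)|\le\sum_{i\le r}\binom ki\le(3k/r)^r.$$

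*Few rounds are marked.* Whether $s$ is marked depends only on $z_1,\dots,z_s$. There are at most $T^{2r}\le\theta^{-2}$ pairs $(\tau_1,\tau_2)$. By Lemma 8, round $s$ is marked with probability at most $\theta^{98}$ given $z_1,\dots,z_{s-1}$.

Put $k=\min\{T,\lceil S/(rw)\rceil\}$, so that $r\le k\le2201K$. If $k=T$, at most $k$ rounds can be marked. Otherwise $2^S\le\theta^{-k}$, and the probability that some $m$ has at least $k$ marked rounds is at most
$$2^S\,T^k\,\theta^{98k}\le\theta^{96k}\le T^{-r}.$$
Since always $|\mathcal T_m(\lambda)|\le T^r$, in both cases $\mathbb E_z\max_m|\mathcal T_m(\lambda)|\le2(3k/r)^r$.

Finally, $2\epsilon^2/q\le2w\eta^3/A=2\cdot10^{-9}d/(Kw)$, and therefore
$$\frac{3k}r\cdot\frac{2\epsilon^2}q\le6\cdot2201\cdot2200\cdot10^{-9}<\frac14.$$
The total is at most $12^{-r}+\sqrt2\cdot2^{-r}\le2\cdot2^{-w}\le1/(6T)$. ∎

### A.4 Completing the proof

Fix a deterministic algorithm and a round $t$. Write $\phi_\tau=\prod_{s\in\tau}\phi_s$. Expand the product (4), and group the sets of size at least $r$ by their $r$-th smallest element:
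$$Z_{t-1}=\sum_{\substack{\tau\subseteq[t-1]\\|\tau|<r}}\phi_\tau+\sum_{s<t}G_s\prod_{s<i<t}(1+\phi_i),\qquad G_s=\sum_{\substack{|\tau|=r\\\max\tau=s}}\phi_\tau.\tag{5}$$
We substitute this into
$$\operatorname{avg}_j\mathbb E_j[\psi_t(j)]=\mathbb E_0\langle\psi_t,Z_{t-1}\rangle.$$

Fix a transcript and a set $\tau$ in the first sum. The function $\psi_t\phi_\tau$ is a linear combination of functions $\chi_p$ whose patterns have support $\tau\cup\{t\}$. By Lemma 7, each is orthogonal to the constant function. So the first sum contributes zero.

For the term $s$ of the second sum, let $f_m(j)$ be the expectation of $\psi_t(j)$ on instance $j$ when the algorithm is started from state $m$ after round $s$. Then $|f_m|\le1$, and the family $\{f_m\}$ does not depend on the realized $z$'s. Later rounds depend on the past only through $M_s$, so
$$\mathbb E_0\Big[\psi_t\prod_{s<i<t}(1+\phi_i)\ \Big|\ \mathcal F_s\Big]=f_{M_s}.$$
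This term therefore contributes $\mathbb E_0\langle f_{M_s},G_s\rangle$.

Whatever the prices and outcomes, $G_s$ is a linear combination of the $\chi_p$ with $|p|=r$, with coefficients of modulus at most $(2\epsilon/q)^r$. Lemma 9 bounds the contribution by $1/(6T)$.

Summing over $s$ and removing the conditioning on $a_1,\dots,a_T$ gives $\operatorname{avg}_j\mathbb E_j[\psi_t(j)]\le1/6+0.01$. This proves (3), and hence Theorem 3. ∎

## B Proof of the Fixed-Dimensional Lower Bounds: Theorem 4

Constants $C$ depend only on $d$. For part (b) it suffices to treat $d=4$, since features can be padded with zeros. We use two standard inequalities for a martingale difference sequence $(X_s)$.

- **Freedman's inequality** (Tropp, 2011, Theorem 1.2). Suppose the $X_s$ are symmetric $D\times D$ matrices with $\lambda_{\max}(X_s)\le b$ and $\|\sum_s\mathbb E[X_s^2|\mathcal F_{s-1}]\|\le\sigma^2$ almost surely. Then $\lambda_{\max}(\sum_sX_s)\le\sqrt{2\sigma^2y}+by$ with probability at least $1-D\exp(-y)$.
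- **Burkholder's inequality** (1966). For real $X_s$, $\mathbb E(\sum_sX_s)^4\le C\,\mathbb E(\sum_sX_s^2)^2$.

### B.1 The instances

Let $q$ be a multiple of $4$, chosen below, and let $\eta=1/(4dq)$. Write $j=(j_1,j')\in\mathcal J=[q]\times[q]^{d-1}$. For $z$ uniform on $[0,1]^{d-1}$, put
$$x=\Big(\frac1{\sqrt2},\ \frac z{\sqrt{2d}}\Big),\qquad\beta_j=\Big(\sqrt2\,\big(\tfrac14+\eta j_1\big),\ \sqrt{2d}\,\eta j'\Big).$$
Both vectors have norm at most $1$, and $x^\top\beta_j=\frac14+\eta(j_1+z\cdot j')\in[\frac14,\frac12]$. With $u_t=(v_t-\frac14)/\eta$, we have $\psi_t(j)=\psi(u_t-j_1-z_t\cdot j')$. By Lemma 5, proving (3) gives regret $\Omega(T/q)$.

**Lemma 10.** The following hold for every deterministic algorithm.

(i) $\|\psi_t\|_2^2=2/q$.

(ii) If $f:\mathcal J\to\mathbb R$ is $\mathcal F_{t-1}$-measurable, then $\mathbb E_0[\langle f,\psi_t\rangle^2\mid\mathcal F_{t-1}]\le(4/q)^d\|f\|_2^2$.

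(iii) If $d=4$ and $s\ne t$, then $\mathbb E_0\langle\psi_s^2,\psi_t^2\rangle\le C/q^2$.

*Proof.* (i) The elements of $\Lambda$ are distinct modulo $q$. Apply Parseval's identity in $j_1$.

(ii) Let $\hat f(\ell,\omega)=\operatorname{avg}_jf(j)\,e(-(\ell j_1+\omega\cdot j')/q)$, which is $q$-periodic in each coordinate of $\omega\in\mathbb R^{d-1}$. For every price, Cauchy–Schwarz gives
$$\langle f,\psi_t\rangle^2\le\frac2q\sum_{\ell\in\Lambda}|\hat f(\ell,\ell z_t)|^2.$$
The vector $\ell z_t$ is uniform on a cube whose side lies between $q/4$ and $q/2$. So the expectation of the right side is at most
$$\frac2q\Big(\frac4q\Big)^{d-1}\sum_{\ell\in\Lambda}\int_{[0,q]^{d-1}}|\hat f(\ell,\omega)|^2\,d\omega.$$
By Parseval's identity in $\omega$ and then in $j_1$, the sum of the integrals is at most $\|f\|_2^2$.

(iii) Let $\zeta(u)=(1+|u|_q)^{-2}$. Summing the geometric series gives $|\psi(u)|\le\min\{1,2/|u|_q\}$, so $\psi^2\le9\zeta$. We use two facts:
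$$\zeta(u)\zeta(u')\le4\zeta(u-u')\big(\zeta(u)+\zeta(u')\big),\qquad\sum_{i\in[q]}\zeta(u+\delta i)\le\frac C{|\delta|}\quad(0<|\delta|\le1).$$
The first holds because $\max\{|u|_q,|u'|_q\}\ge|u-u'|_q/2$. The second holds because the points span less than one period, with at most $2/|\delta|$ of them in any unit interval.

By these facts, the average of $\psi_s^2\psi_t^2$ over $j_1$ is at most $(C/q)\,\zeta(u_s-u_t-(z_s-z_t)\cdot j')$. Now average over a coordinate of $j'$ at which $|z_s-z_t|$ is largest. For any prices, this gives
$$\langle\psi_s^2,\psi_t^2\rangle\le\frac C{q^2\|z_s-z_t\|_\infty}.$$
Since $\mathbb P(\|z_s-z_t\|_\infty\le\delta)\le8\delta^3$, the expectation is at most $C/q^2$. ∎

### B.2 Stopping at informative states

Fix a deterministic algorithm and an index $j$. We define sets of *alarm states* $E_t$ by induction on $t$. Let $\kappa_j$ be the first $t\in[T]$ with $M_t\in E_t$, or $\infty$ if there is none, and set
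$$E_t=\{m:\ \mathbb P_j(M_t=m,\kappa_j\ge t)>2\,\mathbb P_0(M_t=m,\kappa_j\ge t)\}.$$
The event $\{\kappa_j\ge t\}$ involves only $E_1,\dots,E_{t-1}$, so this is well defined. The definition gives
$$\mathbb P_j(\kappa_j\le T)\ge2\,\mathbb P_0(\kappa_j\le T),\qquad L_t(j):=\mathbb E_0\big[Z_t(j)\,\mathbb 1(\kappa_j>t)\mid M_t\big]\in[0,2].$$

Put
$$\Gamma=\operatorname{avg}_j\big[\mathbb P_j(\kappa_j\le T)-\mathbb P_0(\kappa_j\le T)\big],$$
so that $\operatorname{avg}_j\mathbb P_j(\kappa_j\le T)\le2\Gamma$. Splitting on whether $\kappa_j<t$ and using Lemma 10(i),
$$\operatorname{avg}_j\mathbb E_j[\psi_t(j)]\le2\Gamma+\mathbb E_0\langle L_{t-1},\psi_t\rangle\le2\Gamma+2\sqrt{2/q}.$$
Thus (3) holds if $q\ge128$ and $\Gamma\le1/8$.

Let $\bar\kappa_j$ be the *last* $t\in[T]$ with $M_t\in E_t$, or $0$ if there is none. We have $Z_T-1=\sum_sZ_{s-1}\phi_s$, and $\phi_s$ has conditional mean zero under $\mathbb P_0$. So the event $\{\kappa_j<s\}$ contributes nothing to the term $s$, and
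$$\mathbb P_j(\kappa_j\le T)-\mathbb P_0(\kappa_j\le T)=\sum_s\mathbb E_0\big[Z_{s-1}(j)\mathbb 1(\kappa_j\ge s)\cdot\phi_s(j)\mathbb 1(\bar\kappa_j\ge s)\big].$$
The two factors separated by the dot are independent given $M_{s-1}$. We may therefore replace the first by $L_{s-1}(j)$. With $D_s=L_{s-1}\phi_s$, this gives
$$\Gamma=\sum_{s\le t}\mathbb E_0\operatorname{avg}_j\big[D_s(j)\,\mathbb 1(\bar\kappa_j=t)\big].\tag{6}$$

### B.3 Splitting by time lag

Partition the pairs $s\le t$ in $[T]^2$ into rectangles $I\times I'$, arranged in $O(\log T)$ levels.

- One level consists of the rectangles $\{s\}\times\{s\}$.
- For each $n=1,2,4,\dots$, one level consists of the left and right halves $I,I'$ of the dyadic intervals of length $2n$. We intersect $I'$ with $[T]$ and discard empty rectangles.

Within a level, the $I$ have a common length $n$, there are at most $T/n$ rectangles, and the $I'$ are disjoint.

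Fix a rectangle and let $t_0=\max I\le\min I'$. The event $\{\bar\kappa_j\in I'\}$ depends only on the states from time $t_0$ on. This is why we use the last alarm. Define $g_m(j)=\mathbb P_0(\bar\kappa_j\in I'\mid M_{t_0}=m)\in[0,1]$. By the Markov property, the rectangle contributes
$$\Gamma_I=\mathbb E_0\Big\langle g_{M_{t_0}},\ \sum_{s\in I}D_s\Big\rangle$$
to (6). Let $\mu_I=\mathbb E_0\|g_{M_{t_0}}\|_1$. Since the $I'$ are disjoint, $\sum_I\mu_I\le1$ on each level.

**Lemma 11.** Let $\nu=4\epsilon^2(4/q)^d\le Cq^{-d-2}$. For every $d$,
$$\Gamma_I\le C\big(\sqrt{Sn\nu\mu_I}+S\mu_I/q\big)+T^{-3}.\tag{7}$$
If $d=4$ and $q\le T$, then also
$$\Gamma_I\le C\mu_I^{3/4}\big(nq^{-5}+n^2q^{-6}\big)^{1/4},\tag{8}$$
$$\Gamma_I\le C\sqrt{S\mu_I\,(n\nu+q^{-3}\log T)}+2T^{-3}.\tag{9}$$

*Proof.* Write $D_s=(\xi_s/\epsilon)Y_s$, where $Y_s=\epsilon L_{s-1}\psi_s$. Then $|D_s|\le|Y_s|\le2\epsilon$. By Lemma 10, for every fixed $g$,
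$$\|Y_s\|_2^2\le Cq^{-3},\qquad\mathbb E_0[\langle g,Y_s\rangle^2\mid\mathcal F_{s-1}]\le\nu\|g\|_2^2.\tag{10}$$
Also $\|g_m\|_2^2\le\|g_m\|_1$ and $|\langle g_m,\sum_{s\in I}D_s\rangle|\le T$. Let $y=S\ln2+4\ln T$, so that $y\le5S$.

*Proof of (7).* For fixed $m$, the martingale differences $\langle g_m,D_s\rangle$ are bounded by $2\epsilon\|g_m\|_1$ and have conditional variance at most $\nu\|g_m\|_1$. Apply the scalar Freedman inequality and a union bound over the $2^S$ states. With probability at least $1-T^{-4}$, all $m$ satisfy
$$\Big\langle g_m,\sum_{s\in I}D_s\Big\rangle\le\sqrt{2n\nu y\|g_m\|_1}+2\epsilon y\|g_m\|_1.$$
Take $m=M_{t_0}$ and use Jensen's inequality.

*Proof of (8).* Apply Burkholder's inequality for each $j$. Use Lemma 10(i) for $s=t$ and Lemma 10(iii) for $s\ne t$. This gives
$$\mathbb E_0\Big\|\sum_{s\in I}D_s\Big\|_4^4\le C\epsilon^4\sum_{s,t\in I}\mathbb E_0\langle\psi_s^2,\psi_t^2\rangle\le C\big(nq^{-5}+n^2q^{-6}\big).$$
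Now apply Hölder's inequality and $g_m^{4/3}\le g_m$.

*Proof of (9).* Let $O_s$ be the operator $g\mapsto\langle g,Y_s\rangle Y_s$ on $\mathbb R^{\mathcal J}$. By (10), $0\preceq O_s\preceq b\,\mathrm{Id}$ with $b=Cq^{-3}$, and $\mathbb E_0[O_s|\mathcal F_{s-1}]\preceq\nu\,\mathrm{Id}$. The centered operators therefore have conditional second moment at most $b\nu\,\mathrm{Id}$.

Apply Freedman's inequality in dimension $q^4\le T^4$. On an event $\mathcal E$ of probability at least $1-T^{-4}$,
$$\sum_{s\in I}\langle g,Y_s\rangle^2\le V\|g\|_2^2\quad\text{for all }g,\qquad\text{where }V=C(n\nu+q^{-3}\log T).$$
Given $\mathcal F_{s-1}$ and $x_s$, the vector $Y_s$ is fixed, while $\xi_s/\epsilon\in[-1,1]$ has mean zero. By Hoeffding's lemma, for fixed $g$ and $a>0$,
$$\mathbb E_0\exp\Big(a\sum_{s\in I}\langle g,D_s\rangle-\frac{a^2}2\sum_{s\in I}\langle g,Y_s\rangle^2\Big)\le1.$$
Optimizing over $a$, the probability that $\mathcal E$ holds and $\sum_{s\in I}\langle g,D_s\rangle>\sqrt{2Vy}\,\|g\|_2$ is at most $\exp(-y)$. Take a union bound over $g=g_m$ and finish as for (7). ∎

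### B.4 Completing the proof

**Part (a).** Sum (7) over each level by Cauchy–Schwarz, and then sum over levels:
$$\Gamma\le C\log T\,\Big(\sqrt{STq^{-d-2}}+S/q+T^{-2}\Big).$$
Let $q$ be the least multiple of $4$ above $C_1\max\{(ST\log^2T)^{1/(d+2)},S\log T\}$, for a large constant $C_1$. Then $q\ge128$ and $\Gamma\le1/8$ for large $T$. The regret is $\Omega(T/q)$, which proves (a).

**Part (b).** Let $d=4$, and let $q$ be the least multiple of $4$ above $(T^2S)^{1/9}\log T$. For large $T$ we have $128\le q\le T$, and $S\le T$ gives $S\le q^3$. Put
$$n_0=\sqrt{Sq^3}\ge q,\qquad\delta=T\sqrt S\,q^{-9/2}\le(\log T)^{-9/2}.$$

On a level with $n\le n_0$, sum (8) by Hölder's inequality. The total is at most
$$C\big(Tq^{-5}+Tn_0q^{-6}\big)^{1/4}\le C\delta^{1/4}.$$

On a level with $n>n_0$, sum (9) by Cauchy–Schwarz. Since $STq^{-6}=\delta\sqrt{S/q^3}\le\delta$, the total is at most
$$C\sqrt{STq^{-6}+STq^{-3}(\log T)/n_0}+2T^{-2}\le C\sqrt{\delta\log T}+2T^{-2}.$$

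Adding the levels,
$$\Gamma\le C\log T\,\big(\delta^{1/4}+\sqrt{\delta\log T}+T^{-2}\big)\le C(\log T)^{-1/8},$$
which is at most $1/8$ for large $T$. The regret is therefore
$$\Omega(T/q)=\Omega\big(T^{2/3}(T/S)^{1/9}/\log T\big).$$
This proves Theorem 4. ∎
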